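# Random Caching in Small Cell Networks Without a Shared Popularity Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small base stations (SBSs) and users form independent Poisson point processes, and requests are drawn independently from a fixed, unknown popularity profile. Learning-based random caching usually estimates this profile centrally and gives every SBS the same strategy. We ask what happens if nothing is shared: each request is reported to one SBS, and each SBS fills its cache from its own reports. The excess offloading loss over the best independent random placement then depends only on the bias of the learned strategy. We nearly remove this bias by water-filling on the harmonic numbers of the request counts. Take almost any fixed profile whose optimal strategy is not deterministic. On a small neighborhood of it, $\Theta(\log(1/\epsilon))$ requests per SBS are necessary and sufficient for excess loss $\epsilon$, whereas a shared strategy needs $\Theta(1/\epsilon)$ requests. The mean training time is finite at every user density. For Zipf profiles with large libraries and caches of size $M$, let $s$ be the expected request count of a file at the caching threshold. For $s$ between a large constant and a small multiple of $M^2$, the locally minimax excess loss scales as $s^{-3/2}$ without sharing and as $s^{-1}$ with it.

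**Index Terms:** Caching; small cell networks; popularity profile; training time; Bernoulli factory.

## I. Introduction

Files stored at SBSs can be delivered without using the backhaul. When coverage areas overlap, neighboring SBSs should hold different files, and random caching achieves this without coordination. The best caching probabilities depend on the popularity profile, which has to be learned.

Bharath, Nagananda and Poor [1] asked how long this learning takes. In their scheme, a macro base station (BS) pools requests and estimates the profile. Every SBS then fills its cache by rolling the same biased die.

An SBS, however, needs only the outcome of a roll, and not the probabilities of the faces. If its own training data supply part of the randomness, estimation noise becomes part of the intended randomization. An error in a shared die is instead repeated at every SBS. This paper determines what that difference is worth.

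### A. Literature review

For a library of $N$ files, the sufficient training time in [1] scales as $N^2\log N/\epsilon^2$, and is finite only above a threshold on the user density. The analysis was extended to time-varying profiles in [2], again with a shared estimate. The best independent placement for a known profile was found in [3].

Caches that adapt to the requests they see were studied in [4] and [5]. The policy LRU-One of [4] also assigns each request to a single cache. These works concern the stationary performance of replacement policies, and not the sample size needed to approach the optimum of [3]. For one cache, whose optimal content is deterministic, keeping the most frequently requested files has bounded regret [6]. The difficulty here is that the optimum is fractional.

Sampling from a function of an unknown distribution is the Bernoulli factory problem [7], which has been extended to random subsets [8]. Analytic functions bounded away from $0$ and $1$ admit factories whose running times have exponential tails [9]. Exact factories are not available here, since an optimal caching probability vanishes on an open set of profiles.

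We borrow from entropy estimation the use of harmonic numbers, or the digamma function, in place of logarithms of counts [10]. That independent errors can be preferable to a common error is the theme of work on algorithmic monoculture [11], [12].

### B. Main contributions

We compare a *shared* mode, in which all SBSs use one learned strategy, with a *private* mode, in which each SBS learns from $n$ requests of its own. Our findings are as follows.

1. In private mode only the mean of the learned strategy matters, and the mean training time is finite at every user density (Theorem 1).
2. Once a file at the caching threshold is expected at least ten times, one explicit rule has private excess loss $O(W/n)$. Here $W$ is a soft count of the files that are close to entering or leaving the set of fractionally cached files. The constants are universal (Theorem 2).
3. Both modes have local lower bounds. Roughly, shared rules pay $1/n$ for each fractionally cached file, and private rules pay $1/n$ for each borderline file, provided enough other files are fractionally cached (Theorem 3).
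4. Near almost every fixed profile with a non-deterministic optimum, the optimal sample sizes are $\Theta(\log(1/\epsilon))$ and $\Theta(1/\epsilon)$ in the private and shared modes, respectively (Theorem 4).
5. For large Zipf libraries, in the range given in the abstract, the optimal exponents are $3/2$ and $1$ (Theorem 5).

Thus private learning improves on [1], and at high accuracy it improves on every scheme that broadcasts a common random caching strategy. We know of no earlier separation of this kind.

Section II gives the model. Section III presents the rule and its analysis, Section IV treats Zipf profiles, Section V gives an example, and Section VI concludes. Proofs are in the appendices.

## II. System Model and Problem Statement

We use the network of [1]. Users and SBSs form independent Poisson point processes in $\mathbb R^2$ with densities $\lambda_u,\lambda_s>0$. A user and an SBS are *neighbors* if their distance is less than $\gamma$. Put $\Lambda=\lambda_s\pi\gamma^2$ and $\Lambda_u=\lambda_u\pi\gamma^2$.

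Each user issues requests as a Poisson process of rate $\lambda_r$. The requested files are i.i.d. with profile $P=(p_1,\dots,p_N)$, where all $p_i>0$. A cache holds $M<N$ distinct files. We take caches to be full, since adding a file cannot increase the loss.

Suppose the caches are i.i.d. and contain file $i$ with probability $x_i/\Lambda$. The attainable *strategies* $x$ form the set
$$\mathcal X=\Big\{x\in[0,\Lambda]^N:\ \sum_i x_i=\Lambda M\Big\}$$
[3, Fact 1]. A typical user at the origin has a Poisson($\Lambda$) number of neighbors. In units of the time to fetch one file from the BS, its offloading loss is therefore
$$\mathcal T(x,P)=\sum_i p_ie^{-x_i}.$$

Write $\langle t\rangle=\min\{\max\{t,0\},\Lambda\}$. A *water level* is a number $\nu>0$ such that
$$\ell_i=\log(p_i/\nu),\qquad x_i^*=\langle\ell_i\rangle,\qquad \sum_i x_i^*=\Lambda M .$$
Put $a_i=e^{\ell_i-x_i^*}$ and $\psi_i(u)=a_i(e^{-u}-1)+u$. For $x\in\mathcal X$,
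$$\mathcal E(x,P)\triangleq\mathcal T(x,P)-\mathcal T(x^*,P)=\nu\sum_i\psi_i(x_i-x_i^*).\tag{1}$$
Each term is nonnegative, because $\psi_i(x_i-x_i^*)\ge(1-a_i)(x_i-x_i^*)\ge0$. Hence $x^*$ is optimal, as in [3]. It is at least as good as the best die of [1], whose repeated outcomes waste storage. All our bounds refer to this stronger benchmark.

The set of *fractional* files is $S=\{i:0<\ell_i<\Lambda\}$, and $K=|S|$. The *margin* of file $i$ is
$$d_i=\min\{|\ell_i|,\,|\ell_i-\Lambda|\}.$$

### A. The problem addressed in this paper

A *rule of size $n$* is a possibly randomized map from $n$ requests to a strategy $\hat x\in\mathcal X$.

In **shared mode**, the rule is run once, and the SBSs independently draw their caches according to $\hat x$. The mean excess loss is
$$\mathcal E_{\rm sh}(P)=\mathbb E\,\mathcal E(\hat x,P).$$

In **private mode**, a user reports each request to one neighbor, chosen uniformly and independently. Each SBS runs the rule on its first $n$ reports and draws its cache, using its own randomness. The SBSs exchange no messages. After training, any neighbor may serve a user.

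**Theorem 1.** *After private training, the typical user has excess loss*
$$\mathcal E_{\rm pr}(P)=\mathcal E(\mathbb E\hat x,P).$$
*The time $\tau_o$ at which all of its neighbors have $n$ reports satisfies*
$$\mathbb E\tau_o\le\frac{n\Lambda(1+4\Lambda)}{\lambda_r}\cdot\frac{1-e^{-\Lambda_u}}{\Lambda_u}.$$

*Proof:* See Appendix A.

There is no threshold on $\lambda_u$, because any SBS that matters to a user receives reports from that user. By convexity, $\mathcal E_{\rm pr}\le\mathcal E_{\rm sh}$ for every rule. Our problem is to find how small each of the two can be made.

## III. Learning at the Small Base Stations

### A. The harmonic rule

Let $k_i$ be the number of requests for file $i$ among the $n$. Let $H_k=1+\frac12+\dots+\frac1k$, with $H_0=0$. The *harmonic rule* is
$$\hat x_i=\langle H_{k_i}-\mu\rangle,\qquad\text{with }\mu\text{ chosen so that }\sum_i\hat x_i=\Lambda M .$$
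It uses no knowledge of $P$. It is motivated by the identity
$$\mathbb EH_{k_i}=\int_0^{p_i}\frac{1-(1-t)^n}{t}\,dt=H_n+\log p_i+\beta_i,\tag{2}$$
which follows from $H_k=\int_0^1(1-z^k)/(1-z)\,dz$. Here
$$0\le\beta_i=\int_{p_i}^1\frac{(1-t)^n}{t}\,dt\le\frac{(1-p_i)^{n+1}}{(n+1)p_i}\le\frac{e^{-np_i}}{np_i}.$$
The common term $H_n$ is absorbed by $\mu$. The main source of bias is therefore the clipping at $0$ and $\Lambda$.

**Theorem 2.** *There are universal constants $c_0,C_0>0$ with the following property. Suppose $s=n\nu\ge10$, and put*
$$W=\sum_{i=1}^N e^{-c_0s\,\omega_i},\qquad \omega_i=\min\{d_i,1\}^2\max\{1,-\ell_i\}.$$
*Then the harmonic rule satisfies*
$$\mathcal E_{\rm pr}(P)\le C_0\frac Wn,\qquad \mathcal E_{\rm sh}(P)\le C_0\frac{K+W}{n}.$$

*Proof:* See Appendix B.

The quantity $\sigma=s^{-1/2}$ is the relative noise in the count of a file at the water level. A file with $d_i\lesssim\sigma$ contributes order one to $W$, and the contribution falls off rapidly at larger margins. The term $K/n$, which comes from variance, is absent in private mode.

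### B. Lower bounds

Let $\mathcal U(P,\eta)$ be the set of profiles proportional to $(p_ie^{\theta_i})_i$ with all $|\theta_i|\le\eta$. Define
$$K_{\rm edge}=\#\{i:d_i\le\sigma\},\qquad K_{\rm core}=\#\{i\in S:d_i\ge4\sigma\}.$$

**Theorem 3.** *There is a universal $c>0$ such that, if $n\nu\ge10$, every rule of size $n$ satisfies*
$$\sup_{\mathcal U(P,3\sigma)}\mathcal E_{\rm sh}\ge ce^{-\Lambda}\frac{\lfloor K_{\rm core}/2\rfloor}{n},\qquad
\sup_{\mathcal U(P,3\sigma)}\mathcal E_{\rm pr}\ge ce^{-\Lambda}\frac{\min\{K_{\rm edge},K_{\rm core}\}}{n}.$$
*The rule may depend on the center $P$.*

*Proof:* See Appendix C.

The first bound is an application of Assouad's method [13]. The second requires more, since variance costs nothing in private mode. It rests on the fact that the mean of a nonnegative statistic is nearly log-convex in the log-popularities. Such a mean cannot follow the corner of $t\mapsto\max\{t,0\}$.

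### C. The training time for a fixed profile

Call $P$ *regular* if $S\ne\emptyset$ and $d=\min_id_i>0$. The set $S$ is empty exactly when the optimal cache is deterministic.

Among profiles with $S\neq\emptyset$, almost all are regular. Indeed, $\log\nu$ is then the average of $\log p_j$ over $S$, minus one of finitely many constants. So $d_i=0$ imposes one of finitely many nontrivial linear equations on the log-popularities.

**Theorem 4.** *Fix a regular $P$ and $0<\eta\le d/4$. For each mode, consider the least $n$ for which some rule has excess loss at most $\epsilon$ throughout $\mathcal U(P,\eta)$. As $\epsilon\to0$, these sample sizes satisfy*
$$n_{\rm pr}(\epsilon)=\Theta\big(\log(1/\epsilon)\big),\qquad n_{\rm sh}(\epsilon)=\Theta(1/\epsilon).$$
*The harmonic rule attains both orders.*

*Consequently, private training takes mean time $O(\log(1/\epsilon))$ for every $\lambda_u>0$. A BS that pools all requests within a fixed radius $R$ during $[0,\tau]$, and broadcasts one strategy, needs $\tau=\Omega(1/\epsilon)$. The constants may depend on $P$, $\eta$ and the network parameters.*

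*Proof:* See Appendix D.

The margin condition cannot be dropped. If $S\neq\emptyset$ and some $d_i=0$, Theorem 3 gives a private lower bound of order $1/n$.

## IV. Zipf Popularity Profiles

For a Zipf profile with large caches, the smallest margin is at most of order $1/M$. The exponential decay behind Theorem 4 then appears only when $s$ is at least of order $M^2$. The next result covers the range below this.

**Theorem 5.** *Fix $\alpha,\Lambda>0$ and put $\vartheta=\Lambda/[\alpha(1-e^{-\Lambda/\alpha})]$. Let $p_i\propto i^{-\alpha}$ and $N\ge2\vartheta M$. There are $s_1,c_1>0$ such that, whenever $s_1\le s=n\nu\le c_1M^2$,*
$$\inf_{\rm rules}\ \sup_{\mathcal U(P,3\sigma)}\mathcal E_{\rm pr}\asymp M\nu\,s^{-3/2},\qquad
\inf_{\rm rules}\ \sup_{\mathcal U(P,3\sigma)}\mathcal E_{\rm sh}\asymp M\nu\,s^{-1}.$$
*The harmonic rule attains both orders. All constants depend only on $\alpha$ and $\Lambda$.*

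*Proof:* See Appendix E.

The factor $M\nu$ has the order of the probability that a request is for a fractional file. Within the stated range, an excess loss of $\epsilon M\nu$ takes order $\nu^{-1}\epsilon^{-2/3}$ private requests, against $\nu^{-1}\epsilon^{-1}$ shared ones.

## V. A Numerical Example

Take $N=2$, $M=1$, $\Lambda=4$, $P=(0.7,0.3)$ and $n=20$. Since $H_{20}<4$, no clipping occurs and $\hat x_1=(\Lambda+H_{k_1}-H_{k_2})/2$. The excess loss of a strategy, relative to the optimal loss, is $\cosh(x_1-x_1^*)-1$.

By (2), the bias of $\hat x_1$ is at most $0.7^{21}/12.6<4.44\times10^{-5}$. The relative excess in private mode is thus below $10^{-9}$. In shared mode it is at least $\frac12\operatorname{Var}\hat x_1$, and the Cramér–Rao inequality gives
$$\frac12\operatorname{Var}\hat x_1\ge\frac{p_1p_2}{8n}\Big(\frac{1-p_2^n}{p_1}+\frac{1-p_1^n}{p_2}\Big)^2>0.029 .$$

This comparison is at equal $n$. A BS collects requests faster than one SBS does, by a factor that can be in the hundreds but does not depend on $\epsilon$. Pooling may therefore be faster at moderate accuracy.

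## VI. Concluding Remarks

With private training data, the variance of a learned caching strategy costs nothing. Harmonic numbers remove nearly all of the bias, except at borderline files, and there some bias is unavoidable. This gives tight orders near regular profiles and for Zipf profiles in the range of Theorem 5.

The gain relies on different SBSs using disjoint sets of requests. Our lower bounds cover the two modes defined here. They do not cover schemes that use SBS locations, feedback about neighbors' contents, or jointly chosen caches, which can beat independent placement altogether. It remains open how much can be gained by letting each SBS choose its sample size adaptively.

## Appendix A: Proof of Theorem 1

Condition on all positions, request times and reporting choices. The requested files remain i.i.d. Every neighbor of the typical user eventually has $n$ reports, and different SBSs use disjoint reports. Their caches are therefore conditionally i.i.d., and contain file $i$ with probability $\mathbb E\hat x_i/\Lambda$. Averaging over the Poisson number of neighbors gives the miss probability $e^{-\mathbb E\hat x_i}$.

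For a neighbor at $z$, let $U_z$ count the users within distance $\gamma$ of $z$, including the typical user. Let $V_z$ count the SBSs within distance $2\gamma$ of $z$, including $z$. Each of these users has at most $V_z$ neighbors, so reports reach $z$ at rate at least $\lambda_rU_z/V_z$. Hence
$$\mathbb E\tau_o\le\frac n{\lambda_r}\,\mathbb E\sum_{|z|<\gamma}\frac{V_z}{U_z}.$$
By Mecke's formula, the last expectation equals $\Lambda\,\mathbb E[V/U]$, where $V-1$ and $U-1$ are independent Poisson variables with means $4\Lambda$ and $\Lambda_u$. Finally, $\mathbb E[1/U]=(1-e^{-\Lambda_u})/\Lambda_u$. ∎

## Appendix B: Proof of Theorem 2

Here $\lesssim$ hides universal constants, and the universal constant $c>0$ may decrease from line to line. We take $c_0$ to be its final value. The plan is to compare $\hat x$ with a random feasible strategy $y$ that follows the noise but has almost no bias.

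Put $m_i=np_i=se^{\ell_i}$ and $w_i=\exp(H_{k_i}-\gamma_E)$, where $\gamma_E$ is Euler's constant. Then $k_i\le w_i\le k_i+1$ and $w_i>1/2$. Let $\xi_i=\log(w_i/m_i)$. We claim that
$$\Pr\{|\xi_i|>t\}\le2e^{-m_it^2/12},\qquad 0\le t\le1.\tag{3}$$
If $m_it<2$, the right side exceeds one. Otherwise $|\xi_i|>t$ implies $|k_i-m_i|>m_it/2$, and the Chernoff bounds apply.

### Step 1: The comparison strategy

Let $\delta_i=\min\{d_i,1\}$ and $r_i=\delta_i/16$, and let $\chi_i$ clip its argument to $[-r_i,r_i]$. Choose $\zeta$ with $|\zeta|\le\max_{i\in S}r_i$ such that
$$\sum_{i\in S}\chi_i(\zeta)=\sum_{i\in S}\chi_i(\xi_i).$$
It exists and is unique by continuity and strict monotonicity. If $S$ is empty, take $\zeta=0$. Define
$$y_i=x_i^*+\chi_i(\xi_i)-\chi_i(\zeta)\quad(i\in S),\qquad y_i=x_i^*\quad(i\notin S).$$
Then $|y_i-x_i^*|\le\delta_i/8$ and $y\in\mathcal X$.

Suppose $\zeta>t\ge0$. The deterministic set $S_t=\{i\in S:r_i>t\}$ is then nonempty. We have $\chi_i(\zeta)\ge\chi_i(\xi_i)$ on $S\setminus S_t$, and $\chi_i(\zeta)>t$ on $S_t$. So the average of $\min\{|\xi_i|,1\}$ over $S_t$ exceeds $t$. The same holds if $\zeta<-t$.

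For $i\in S$ we have $m_i\ge s$, so (3) gives $\mathbb E\exp(s\min\{|\xi_i|,1\}^2/24)\le3$. Jensen's and Markov's inequalities yield
$$\Pr\{|\zeta|>t\}\le3e^{-st^2/24}.\tag{4}$$

### Step 2: A separable bound

Put $u=\hat x-y$ and $\rho_i=\xi_i-\zeta-(y_i-x_i^*)$. Then $w_ie^{-y_i}=se^\zeta a_ie^{\rho_i}$. By (1), applied to the profile proportional to $w$, the strategy $\hat x$ minimizes $\sum_i w_ie^{-x_i}$ on $\mathcal X$. Comparing it with $y$ gives
$$\sum_ia_ie^{\rho_i}(1-e^{-u_i})\ge0.$$
Add twice this quantity to $\sum_i\psi_i(u_i)$, and use $\sum_iu_i=0$, to obtain
$$\sum_i\psi_i(u_i)\le\sum_iZ_i,\qquad Z_i=A_i(1-e^{-u_i})-u_i,\qquad A_i=a_i(2e^{\rho_i}-1).\tag{5}$$

For $A>0$, the maximum of $A(1-e^{-u})-u$ is $A-1-\log A$, attained at $u=\log A$. This gives two cases.

- If $u_i>0$, then $\ell_i<\Lambda$ and $a_i\le1$. Moreover, $Z_i\le(A_i)_+$ and $Z_i\le2(A_i-1)_+^2$.
- If $u_i<0$, then $\ell_i>0$ and $a_i\ge1$. If also $A_i\ge1/2$, then $Z_i\le2(1-A_i)_+^2$.

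### Step 3: Bounding $\mathbb EZ_i$

*Files with $\ell_i\ge-3$.* Here $m_i\ge se^{-3}$. Let $v_i=|\xi_i|+|\zeta|$ and $G_i=\{|\xi_i|\le1/16\}$. We always have $|\rho_i|\le v_i$.

On $G_i$ we have $v_i\le1/8$ and $|2e^{\rho_i}-2|\le3v_i$. The two cases above then give $Z_i\le18v_i^2$. If in addition $v_i\le r_i$, then $Z_i\le0$, for the following reasons:

- for $i\in S$, $\rho_i=0$ and $A_i=1$;
- for $\ell_i\le0$, $u_i\ge0$ and $A_i\le e^{-\delta_i}(1+3\delta_i/16)\le1$;
- for $\ell_i\ge\Lambda$, $u_i\le0$ and $A_i\ge(1+\delta_i)(1-3\delta_i/16)\ge1$.

By (3) and (4), $\Pr\{v_i>t,\,G_i\}\le5e^{-cst^2}$. Integrating this tail gives
$$\mathbb E\big[v_i^j\,\mathbf 1\{v_i>r_i\}\mathbf 1_{G_i}\big]\lesssim s^{-j/2}e^{-cs\delta_i^2},\qquad j=1,2.$$

Off $G_i$ we use crude bounds. If $u_i>0$, then $Z_i\le2e^{\rho_i}\le3w_i/m_i$. If $u_i<0$, then $|u_i|\le y_i$ and $-A_i\le a_i$, so
$$Z_i\le a_ie^{y_i}+y_i\le2a_ie^{y_i}\le3e^{\ell_i}\le m_i .$$
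Also, $|\xi_i|\le w_i/m_i+2m_i$. Thus both $Z_i$ and $|\rho_i|$ are at most $Y_i=1+3w_i/m_i+2m_i$, and $\mathbb EY_i^2\lesssim1+m_i^2$. By Cauchy–Schwarz and (3),
$$\mathbb E[Y_i\mathbf 1_{G_i^c}]\lesssim(1+m_i)e^{-cm_i}\lesssim s^{-1}e^{-cs}.$$
Since $\omega_i\le3\delta_i^2$ for these files, we conclude that
$$\mathbb EZ_i\lesssim s^{-1}e^{-cs\omega_i},\qquad\text{and}\qquad \mathbb E|\rho_i|\lesssim s^{-1/2}e^{-cs\omega_i}\ \text{ for }i\in S.\tag{6}$$

*Files with $\ell_i<-3$.* Here $u_i\ge0$, $\omega_i=|\ell_i|$ and
$$A_i\le2e^{-\zeta}w_i/s\le2.13(k_i+1)/s.$$
We have $Z_i\le A_i\mathbf 1\{A_i>1\}$. Since $s\ge10$, the event $A_i>1$ implies $k_i\ge s/e$. The Chernoff bound $\Pr\{k_i\ge z\}\le(em_i/z)^z$ gives
$$\Pr\{k_i\ge s/e\}\le e^{-(s/e)(|\ell_i|-2)}\le e^{-s|\ell_i|/(3e)}.$$
As $\mathbb E(k_i+1)^2\lesssim s^2$, Cauchy–Schwarz proves the first bound in (6) for these files too.

Summing in (5),
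$$\mathbb E\sum_i\psi_i(u_i)\lesssim W/s.\tag{7}$$

### Step 4: Conclusion

For $i\in S$, $\psi_i$ equals $\psi(t)=e^{-t}-1+t$. This function satisfies
$$\psi(t+b)\lesssim\psi(t)+b^2\qquad(|b|\le1/8).\tag{8}$$
Indeed, $\psi(t)\asymp t^2$ on $[-2,2]$, and $|\psi'/\psi|$ is bounded on $|t|\ge7/8$.

*Shared mode.* Write $\hat x_i-x_i^*=u_i+(y_i-x_i^*)$. The second term vanishes off $S$. On $S$ it has second moment $\lesssim1/s$, by (3) and (4). Now (1), (7) and (8) give $\mathcal E_{\rm sh}\lesssim\nu(W+K)/s=(W+K)/n$.

*Private mode.* Put $b_i=\mathbb Ey_i-x_i^*$. For $i\in S$, the definition of $\rho_i$ and (2) give
$$b_i=b_0+\beta_i-\mathbb E\rho_i,$$
where $b_0$ does not depend on $i$. Since $\sum_{i\in S}b_i=0$, the vector $(b_i)_{i\in S}$ is the centered version of $(\beta_i-\mathbb E\rho_i)_{i\in S}$. By (6) and $\beta_i\le e^{-s}/s$,
$$\sum_{i\in S}b_i^2\le\sum_{i\in S}(\beta_i-\mathbb E\rho_i)^2\lesssim W/s .$$
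Finally, $\mathbb E\hat x_i-x_i^*=\mathbb Eu_i+b_i$, and $\psi_i(\mathbb Eu_i)\le\mathbb E\psi_i(u_i)$ by convexity. So (1), (7) and (8) give $\mathcal E_{\rm pr}\lesssim\nu W/s=W/n$. ∎

## Appendix C: Proof of Theorem 3

We may assume $K_{\rm core}\ge1$, so that $\Lambda\ge8\sigma$. Put $h=e^{-\Lambda/2}\sigma$.

Every profile used below has the form $P'\propto(e^{\ell_i'})_i$, where $\|\ell'-\ell\|_\infty\le3\sigma<1$ and $\sum_i\langle\ell_i'\rangle=\Lambda M$. It lies in $\mathcal U(P,3\sigma)$, and has water level $1/\sum_ie^{\ell_i'}\in[\nu/e,e\nu]$. Since $\psi(t)\ge\frac13\min\{t^2,1\}$, (1) gives
$$\mathcal E(x,P')\ge\frac{\nu}{3e}\sum_{i:\,0\le\ell_i'\le\Lambda}\min\{(x_i-\ell_i')^2,1\}.\tag{9}$$

**A three-point inequality.** Let $P^0,P^1,P^2$ be three such profiles. Suppose each is obtained from the previous one by adding $h$ to $\ell_i'$ and subtracting $h$ from $\ell_j'$, or each by the reverse. Suppose also that these two coordinates stay in $[0,\Lambda]$.

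Then $\sqrt{p_l^0p_l^2}=\varrho\,p_l^1$ for all $l$, with one constant $\varrho$. The arithmetic–geometric mean inequality, applied to the normalizing constants, gives
$$\varrho^{-1}\le1+(\cosh h-1)(p_i^1+p_j^1)\le1+2e^{\Lambda+1}\nu h^2=1+2e/n .$$
Thus $\varrho^{-n}\le e^6$. For any nonnegative statistic $f$ of $n$ requests, randomized or not, Cauchy–Schwarz gives
$$\mathbb E_1f\le e^6\sqrt{\mathbb E_0f\;\mathbb E_2f}.\tag{10}$$

**Shared mode.** Form $\lfloor K_{\rm core}/2\rfloor$ disjoint pairs $(i,j)$ of core files. For each pair set $(\ell_i',\ell_j')=(\ell_i\pm h,\ell_j\mp h)$, with an independent uniform sign. Leave the other coordinates unchanged.

Fix all signs but one. Let $P^0$ and $P^2$ have $\ell_i'=\ell_i-h$ and $\ell_i'=\ell_i+h$, and let $P^1$ leave this pair unperturbed. Apply (10) to the indicators of $F=\{\hat x_i\ge\ell_i\}$ and of its complement:
$$1\le e^6\big(\sqrt{\Pr\nolimits_0F}+\sqrt{\Pr\nolimits_2F^c}\big).$$
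Under the respective profile, each event forces $|\hat x_i-\ell_i'|\ge h$. By (9), each pair contributes at least $c\nu h^2=ce^{-\Lambda}/n$ to the average of $\mathcal E_{\rm sh}$ over the signs.

**Private mode.** Match $\min\{K_{\rm edge},K_{\rm core}\}$ edge files $i$ to distinct core files $j$. For each pair choose $t\in\{0,1,2\}$ uniformly and independently. Set
$$\ell_i'=\begin{cases}th,&|\ell_i|\le\sigma,\\ \Lambda-th,&\text{otherwise},\end{cases}\qquad \ell_j'=\ell_j-(\ell_i'-x_i^*).$$
Both coordinates lie in $[0,\Lambda]$ and move by at most $3\sigma$, and $\sum_l\langle\ell_l'\rangle$ is preserved.

Fix the other pairs. Let $f=\hat x_i$ in the first case and $f=\Lambda-\hat x_i$ in the second, and put $f_t=\mathbb E_tf$. Then $|\mathbb E_t\hat x_i-\ell_i'|=|f_t-th|$.

If $f_1\ge h/2$ and $f_2\le3h$, then (10) forces $f_0\ge e^{-12}h/12$. So in all cases
$$\max_t|f_t-th|\ge e^{-12}h/12.$$
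Apply (9) with $x=\mathbb E\hat x$. Each pair contributes at least $ce^{-\Lambda}/n$ to the average of $\mathcal E_{\rm pr}$. In both modes, the supremum is at least the average. ∎

## Appendix D: Proof of Theorem 4

We first record a stability property, valid for any $P$ and $\eta$. If $|\theta_i|\le\eta$ for all $i$, monotonicity gives a $\mu\in[-\eta,\eta]$ with $\sum_i\langle\ell_i+\theta_i-\mu\rangle=\Lambda M$. So each $P'\in\mathcal U(P,\eta)$ has a water level $\nu'$ with
$$|\ell_i'-\ell_i|\le2\eta\ \text{ for all }i,\qquad |\log(\nu'/\nu)|\le2\eta.\tag{11}$$

**Upper bounds.** For $\eta\le d/4$, all margins stay at least $d/2$, and $S$ is unchanged. Hence $W\le Ne^{-cn}$ uniformly on $\mathcal U(P,\eta)$, for some $c>0$. Theorem 2 gives both upper bounds, and Theorem 1 gives the bound on the private training time.

**Shared lower bound.** The sum $\sum_{i\in S}x_i^*$ is a positive multiple of $\Lambda$, and each term is less than $\Lambda$. So $K\ge2$. For large $n$ we have $3\sigma\le\eta$ and $K_{\rm core}=K$, and Theorem 3 gives excess loss $\Omega(1/n)$. A rule may ignore requests, so the minimax excess is nonincreasing in $n$. This proves the claim about $n_{\rm sh}$.

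The number of requests pooled by time $\tau$ is independent of the requested files. Its mean is at most $\lambda_r\tau(1+\lambda_u\pi R^2)$. With probability at least $1/2$, it is at most twice this value. Conditioned on that event, the BS runs a randomized rule of size $O(1+\tau)$. Hence $\tau=\Omega(1/\epsilon)$.

**Private lower bound.** Take distinct $i,j\in S$. Let $P_t$ be obtained from $P$ by moving mass $t$ from file $j$ to file $i$. Choose $t_0>0$ so that $P_t\in\mathcal U(P,\eta)$ for $0\le t\le t_0$. The optimum for $P_t$ satisfies
$$x_i^*-x_j^*=g(t)\triangleq\log\frac{p_i+t}{p_j-t}.$$
For any rule of size $n$, the function $Q(t)=\mathbb E_{P_t}(\hat x_i-\hat x_j)$ is a polynomial of degree at most $n$.

Let $q\in\{n+1,n+2\}$ be odd. Then
$$g^{(q)}(t)=(q-1)!\,\big[(p_i+t)^{-q}+(p_j-t)^{-q}\big]\ge(q-1)!\,.$$
The $q$-th forward difference with step $t_0/q$ annihilates $Q$. By the mean value theorem for differences,
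$$2^q\max_{[0,t_0]}|g-Q|\ge(t_0/q)^q(q-1)!\ge(t_0/e)^q/q .$$
So for some $t$, one of $\mathbb E\hat x_i$ and $\mathbb E\hat x_j$ is at distance at least $(t_0/2e)^q/(2q)$ from its optimal value. By (1) and (11), $\mathcal E_{\rm pr}(P_t)\ge e^{-C(n+1)}$ for a constant $C$. Thus $n_{\rm pr}(\epsilon)=\Omega(\log(1/\epsilon))$. ∎

## Appendix E: Proof of Theorem 5

Constants here depend only on $\alpha$ and $\Lambda$. We take $s_1$ large and $c_1$ small, so that $\sigma$ is small and $M\sigma$ is large.

Write $\nu=p_1\kappa^{-\alpha}$, so that $\ell_i=\alpha\log(\kappa/i)$. The function $t\mapsto\langle\alpha\log(\kappa/t)\rangle$ is nonincreasing and bounded by $\Lambda$. Its integral over $(0,\infty)$ is $\Lambda\kappa/\vartheta$. Comparing the sum with the integral shows that the water level has
$$\vartheta M\le\kappa\le\vartheta(M+1)\le N.$$
The fractional files are those with $\kappa e^{-\Lambda/\alpha}<i<\kappa$.

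**Lower bounds.** The core files number $K_{\rm core}\gtrsim M$. Counting the files with $0\le\ell_i\le\sigma$ gives
$$K_{\rm edge}\ge\kappa(1-e^{-\sigma/\alpha})-1\gtrsim M\sigma.$$
Theorem 3 gives lower bounds of order $M\sigma/n=M\nu s^{-3/2}$ in private mode and $M/n=M\nu s^{-1}$ in shared mode.

**Upper bounds.** Let $P'\in\mathcal U(P,3\sigma)$, and use primes for its parameters. By (11), $|\ell_i'-\ell_i|\le6\sigma\le1/2$ and $n\nu'\ge s/2\ge10$. In particular $K'\lesssim M$. We split the sum defining $W'$ into three parts.

1. For $0\le t\le1$, the number of files with $d_i'\le t$ is $\lesssim M(t+\sigma)$. So the files with $d_i'\le1$ contribute $\lesssim M\sigma\sum_{j\ge0}(j+2)e^{-cj^2}\lesssim M\sigma$.
2. There are $O(M)$ files with $d_i'>1$ and $\ell_i\ge-2$. They contribute $\lesssim Me^{-cs}$.
3. Files with $\ell_i<-2$ have $\omega_i'\ge|\ell_i|/2$. Once $c\alpha s\ge2$, they contribute at most
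$$\sum_{i>\kappa e^{2/\alpha}}(\kappa/i)^{c\alpha s}\lesssim e^{-2cs}\sum_{i>\kappa}(\kappa/i)^2\lesssim Me^{-2cs}.$$

Hence $W'\lesssim M\sigma$, uniformly in $N$ and $P'$. Theorem 2 now gives both upper bounds. ∎
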